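# Minimax Offline/Query Bounds for Planning in MDPs with Diffuse Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted MDPs with $S$ states under the PAC criterion of Pla et al. (2026), which counts separately the $n$ simulator calls made in advance and the $m$ calls made for each query. Our only assumption is that no transition probability exceeds $1/B$. There is no factorization, rank condition, metric or function class. We show that this alone makes planning sublinear in $S$, and we determine the whole offline/query trade-off. Up to factors $S^{o(1)}$, best-value estimation and best-policy extraction are possible exactly when
$$
n+m\ \ge\ \min\Big\{\frac{S}{B^{1/3}},\ \frac{S^{3/2}}{B}\Big\}
\qquad\text{and}\qquad
m\ \ge\ \frac{S^2}{(n+m)\max\{B,\,n+m\}}.
$$
The upper bound holds in this form when the number of actions, the horizon and the inverse accuracy are $S^{o(1)}$. The lower bound holds for $1\le B\le S/\log^2S$, already with two actions, a logarithmic horizon and constant relative accuracy.

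## 1 Introduction

A planner with a simulator can spend samples before it is deployed or when it has to act. Pla et al. (2026) proposed to measure both costs and to ask how much the first can reduce the second. They studied MDPs whose state is a pair $(x,z)$, where $z$ is a context drawn afresh at every step. They showed that neither budget needs to grow with the number of contexts.

Their argument uses three properties of the context. It is visible as a separate coordinate, it is independent over time, and the agent cannot influence it. A black-box simulator may have none of these properties. One feature survives when all three are removed: each transition is spread over many possible outcomes.

We ask what this feature is worth by itself. Randomness is usually seen as an obstacle to planning, since it widens the search tree. However, the standard hard instances for tabular planning have only a few successors per action. We prove that when every transition is spread over $S^b$ states, for any fixed $b>0$, a planner can act near-optimally at every state after seeing a polynomially small fraction of the states. We also determine how small this fraction can be, and what each decision then costs.

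### 1.1 Related work

With a generative model, solving a tabular MDP takes $\widetilde\Theta(SA(1-\gamma)^{-3}\varepsilon^{-2})$ samples (Azar et al., 2013; Sidford et al., 2018). Sparse sampling (Kearns et al., 2002) and its multilevel versions (Beck et al., 2025) do not depend on $S$, but are exponential in the horizon. Belomestny (2026) quantifies the same alternative for Lipschitz models. To our knowledge, the smaller of these two costs was the best available bound for our setting.

Bounded transition densities have been used before, together with stronger access. Rust (1997) runs value iteration on a random subset of states, and needs to evaluate the density. With only a sampler, his method needs about $S/B$ states and $B$ calls for each transition into the subset, so its cost is again $S$. Munos and Szepesvári (2008) require a function class that approximates Bellman backups. Work on low-rank MDPs either assumes a feature class (Agarwal et al., 2020) or has a cost linear in $S$ (Stojanovic et al., 2023).

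The closest sublinear results come from distribution testing. Huang and Meyn (2012) and Gerber and Polyanskiy (2022) classify $m$ observations using $n$ samples from each of two unknown laws. For $m\le n\le S$, their trade-offs are $m\approx S/n$ for nearly uniform laws and $m\approx S^2/n^2$ for general laws. Our query cost has these two extremes. Gluch et al. (2021) use collisions to trade preprocessing against query time in graph clustering. These problems involve neither control nor an iterated nonlinear backup.

We borrow several tools. The upper bound uses flattening (Huang and Meyn, 2012; Diakonikolas and Kane, 2016), the potential argument for least-mean-squares updates (Cesa-Bianchi et al., 1996), and the reference-plus-correction form of variance reduction (Sidford et al., 2018). The lower bound uses paired symbols (Paninski, 2008), heavy symbols that mask light ones (Batu et al., 2000), and combination locks with rich observations (Krishnamurthy et al., 2016; Sekhari et al., 2021). It also follows the idea of bounding preprocessing by solving many instances at once (Impagliazzo, 2011).

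### 1.2 Contribution

We give matching lower and upper bounds (Proposition 1 and Theorem 1) for best-value estimation and best-policy extraction. Up to factors $S^{o(1)}$, they read as follows.

| Spread | Least total budget | Query cost at that offline budget | Query cost for larger $n\le S$ |
|---|---|---|---|
| $B\le S^{3/4}$ | $S/B^{1/3}$ | $B^{2/3}$ | $S^2/n^2$ |
| $B\ge S^{3/4}$ | $S^{3/2}/B$ | $\sqrt S$ | $S^2/(nB)$ until $n=B$, then $S^2/n^2$ |

The total budget falls from $S$ to $\sqrt S$ as the transitions become more diffuse, with a change of regime at $B=S^{3/4}$. Above this budget, offline samples and query samples are exchanged along a power law.

The algorithm is a shallow search with a learned correction at each depth. Each additional depth shrinks the set of states where the estimate is wrong, until no transition can put much mass on that set. The lower bound hides one good branch among $S/B$ branches that all lead into the same lock. It allows adaptive calls at arbitrary states in both phases.

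As a corollary, correlated contexts with bounded density can be handled with about $\sqrt{|\mathcal Z|}$ samples, where $\mathcal Z$ is the context space. This covers one case of an extension proposed by Pla et al. (2026).

## 2 Setting and objectives

### 2.1 Diffuse Markov decision process

**Model.** An MDP has a known set $\mathcal S$ of $S$ states, $A$ actions, known rewards $r(s,a)\in[0,1]$, and a discount factor $\gamma\in[0,1)$. Write $\beta=(1-\gamma)^{-1}$. The law $P_{s,a}$ of the next state is unknown. One *call* returns an independent draw from $P_{s,a}$ at any chosen pair. For a known $B\in[1,S]$, the MDP is **$B$-diffuse** if
$$
P_{s,a}(x)\le 1/B\qquad\text{for all }s,a,x.
$$

**Notation.** For a measure $p$ and a function $f$, write $pf=\sum_xp(x)f(x)$ and $\|f\|_p^2=pf^2$. The Bellman operator is $(TV)(s)=\max_a\{r(s,a)+\gamma P_{s,a}V\}$. Its fixed point is $V^\star$, and $Q^\star(s,a)=r(s,a)+\gamma P_{s,a}V^\star$. The letters $c,C$ denote positive universal constants that may change from line to line. Define
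$$
N_\star=\min\Big\{\frac S{B^{1/3}},\frac{S^{3/2}}B\Big\},
\qquad
F(N)=\frac{S^2}{N\max\{B,N\}}.
$$
These quantities are related by
$$
N\ge N_\star\iff N\ge (S/B)\,F(N). \tag{1}
$$

### 2.2 Learning objectives

We use the criterion of Pla et al. (2026).

**Definition 1 (Sample complexity).** An algorithm has complexity $(n,m)$ if it makes at most $n$ calls before any query is known, and at most $m$ further calls to answer a query state. Queries share the offline output but not their own samples.

**Definition 2 (Decision-time PAC objectives).** For every fixed state $s$, we require the following with probability at least $1-\delta$.

1. *Best-value estimation (BVE).* The answer $\widehat V(s)$ satisfies $|\widehat V(s)-V^\star(s)|\le\varepsilon$.
2. *Best-policy extraction (BPE).* Each state is answered once, with an action. The resulting stationary policy $\widehat\Pi$ satisfies $V^\star(s)-V^{\widehat\Pi}(s)\le\varepsilon$.

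We omit policy evaluation, which rollouts solve at a cost independent of $S$.

## 3 Learning with Diffuse Dynamics

### 3.1 Method

Suppose a function $v$ is expensive to evaluate and we need its expectations $P_{s,a}v$. We learn a sparse table $f$ with $P_{s,a}f\approx P_{s,a}v$ for most pairs. The table need not resemble $v$, and it may vanish on nearly all states. Learning it takes about $S/B$ evaluations of $v$. If the table has about $N$ entries, estimating $P_{s,a}f$ takes about $F(N)$ calls.

In value iteration, each evaluation of $v$ is itself such an estimate. One iteration therefore costs about $N+(S/B)F(N)$, which explains (1).

The regression is accurate only on average, and a policy may steer toward the states where it fails. To correct this, we keep several approximations $V_{h,0}=0,V_{h,1},\ldots,V_{h,J}=V_h$ of each iterate and use the identity
$$
P_{s,a}V_h=P_{s,a}V_{h,j-1}+P_{s,a}(V_h-V_{h,j-1}). \tag{2}
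$$
Level $j$ estimates the first term by sampling and the second by regression. The regression error is proportional to the size of its target, so each level is wrong on fewer states than the one before. An evaluation recurses to depth $J$, whatever the horizon.

### 3.2 Algorithm

Fix integers $N\in[N_\star,S]$ and $J\ge1$, and put $\kappa=\lceil S/B\rceil$. The remaining parameters are set in Appendix A.2.

Let $\rho$ be the law of the following walk. Start at a uniform state. Before each step, stop with probability $1/2$, and otherwise take a uniform action. A *random row* is $P_{s,a}$ with $s\sim\rho$ and $a$ uniform. Let $\bar p$ be its mean. With $u$ the uniform law on $\mathcal S$,
$$
\rho=\tfrac12(u+\bar p).
$$
Draw $N$ independent states from $\bar p$. Let $N_x$ be the number of occurrences of $x$, and set $\nu(x)=(1+N_x)/S$.

**Algorithm 1: Regress$(v)$.** Set $f_0=0$ and $M=q^2\kappa$. For $k=0,\ldots,M-1$:

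1. Draw a random row $p_k$.
2. From $p_k$, independently draw a state $x_k$, an empirical law $\hat p_k$ of $m_1$ samples, and an empirical law $\tilde p_k$ of $m_2$ samples.
3. Set $d_k=v(x_k)-\hat p_kf_k$ and $f_{k+1}=f_k+\dfrac{d_k}{q\kappa}\cdot\dfrac{\tilde p_k}{\nu}$.

Return $f_k$ for a uniformly random $k\in\{0,\ldots,M-1\}$.

**Algorithm 2: Offline learning.** Set $V_{0,j}=0$ and $V_{h,0}=0$, and write $V_h=V_{h,J}$. For $h=0,\ldots,\bar h-1$ and $j=1,\ldots,J$:

1. Compute $f_{h,j}=\mathrm{Regress}(V_h-V_{h,j-1})$.
2. Assign to each $(h,j,s,a)$ its own independent empirical laws $\check P_{s,a}$ and $\hat P_{s,a}$, of $m_0$ and $m_1$ samples from $P_{s,a}$. Define
$$
Y_{h+1,j}(s)=\operatorname{clip}_{[0,\beta]}\max_a\big\{r(s,a)+\gamma\check P_{s,a}V_{h,j-1}+\gamma\hat P_{s,a}f_{h,j}\big\}.
$$
3. Define
$$
V_{h+1,j}(s)=\begin{cases}V_{h+1,j-1}(s)&\text{if }|Y_{h+1,j}(s)-V_{h+1,j-1}(s)|\le4j\eta,\\ Y_{h+1,j}(s)&\text{otherwise.}\end{cases}
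$$

Steps 2 and 3 only define functions. Their empirical laws are drawn when an evaluation first needs them, and are then stored. The rule in step 3 makes consecutive levels exactly equal at most states.

**Query mechanism.** At a state $s$, draw $m_0$ fresh successors for each action $a$. Let $\widehat Q(s,a)$ be $r(s,a)$ plus $\gamma$ times the average of $V_{\bar h}$ over these successors. Take the median of this estimate over $O(\log(2SA/\delta))$ independent copies of the whole algorithm. Return the maximum over actions for BVE, and a maximizer for BPE.

### 3.3 Guarantees

**Proposition 1 (Minimax lower bound).** *Let $S$ exceed a universal constant. Let $1\le B\le S/\log^2S$, $A\ge2$, $\beta\ge25\log S$, $\varepsilon<\beta/16$ and $\delta\le1/6$. Suppose an algorithm of complexity $(n,m)$, with $m\ge1$, achieves BVE or BPE on every $B$-diffuse MDP. Then*
$$
n+m\ge c\,\frac{N_\star}{\log^2S}
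\qquad\text{and}\qquad
m\ge c\,\frac{F(n+m)}{\log^6S}.
$$

*Proof sketch.* We build a combination lock with $K$ entrances, at most one of which is good. Following an entrance through the lock takes exponentially many calls. The alternative is to compare its successors with states already seen, and heavy states make these comparisons noisy. We show that with $N$ calls in total, each entrance still costs about $F(N)$. A $B$-diffuse decision tree can offer $K\approx S/B$ entrances from one state, which gives the first bound by (1). Answering $K\approx(n+m)/m$ separate queries gives the second. See Appendix A.1. ∎

The next result attains both bounds together.

**Theorem 1.** *Let $1\le B\le S$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Let the integers $n\ge0$ and $m\ge1$ satisfy*
$$
n+m\ge N_\star\qquad\text{and}\qquad m\ge F(n+m).
$$
*For every integer $1\le J\le\log(eS)$, BVE and BPE can be achieved on every $B$-diffuse MDP with complexity $(Ln,Lm)$, where*
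$$
L=(S/B)^{3/J}L_0^{CJ},\qquad L_0=\frac{2A\beta}{\varepsilon}\log\frac{eS}\delta.
$$
*In particular, if $L_0=S^{o(1)}$, the choice $J=\lceil\sqrt{\log S/\log L_0}\,\rceil$ gives $L=S^{o(1)}$.*

*Proof sketch.* The mean squared prediction error of Regress$(v)$ is $\widetilde O(\|v\|_\rho^2/q)$. Applied to (2), this shows that level $j$ is inaccurate on a set of expected $\rho$-mass $D^{-j}$, where $D\approx(S/B)^{1/J}$. Every row is at most $2\kappa\rho$, so every row gives little mass to the inaccurate set of level $J$. The contraction of $T$ then controls the error at every state. See Appendix A.2. ∎

#### 3.3.1 Correlated contexts

Consider states $(x,z)\in\mathcal X\times\mathcal Z$. The law of the next context may depend on the current context, the controlled state and the action.

**Corollary 1.** *Suppose each next context has conditional probability at most $C_0/|\mathcal Z|$, where $1\le C_0\le|\mathcal Z|$. If $m(n+m)\ge|\mathcal Z|$, then BVE and BPE can be achieved with complexity $(Ln,Lm)$, where $L$ is polynomial in $C_0$, $|\mathcal X|$, $A$, $\beta$, $1/\varepsilon$ and $\log(e|\mathcal Z|/\delta)$.*

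*Proof.* The MDP is $B$-diffuse with $B=|\mathcal Z|/C_0$. Hence $S/B=C_0|\mathcal X|$, $N_\star\le C_0|\mathcal X|^{3/2}|\mathcal Z|^{1/2}$ and $F(N)\le C_0|\mathcal X|^2|\mathcal Z|/N$. Multiply $n$ and $m$ by $\lceil C_0|\mathcal X|^2\rceil$ and apply Theorem 1 with $J=1$. ∎

## 4 Conclusion

Diffuse transitions make tabular planning sublinear without any further structure. We determined the exponent of $S$ in the total budget, and in the query budget for every amount of offline learning.

The results do not determine the dependence on $A$, $\beta$ and $\varepsilon$, which is large in our algorithm. The overhead $L$ is polynomial in $L_0$ when $S/B$ is, and we do not know whether this can be achieved for all $B$. We also do not claim that Corollary 1 is optimal for contexts known to be exogenous.

## Appendix A Proofs

### A.1 Lower bounds

Throughout this part, $S$ is sufficiently large and
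$$
H=\lceil5\log S\rceil,\qquad W=\lfloor S/(4H)\rfloor,\qquad w=\frac1{400H}.
$$
Thus $(5/4)^H\ge S$. The actions are $\pm1$. Any further actions duplicate $-1$.

#### A.1.1 A lock with many entrances

The lock has $H$ layers of $W$ *pairs*. A pair $v$ consists of two states, $(v,+1)$ and $(v,-1)$. Fix $R\ge1$ and draw the following hidden variables independently.

- Each pair is *heavy* with probability $w/R$ and *light* otherwise. Its weight $\omega_v$ is $R$ if it is heavy and $1$ if it is light.
- Each pair outside layer $H$ has a uniform *orientation* $\theta_v\in\{\pm1\}$ and a uniform *key* $k_v\in\{\pm1\}$. In layer $H$, set $\theta_v=1$.

The *type* of the state $(v,b)$ is $b\theta_v$.

For a sign $\sigma$, define the law $\mu_t^\sigma$ as follows. Choose a pair $v$ in layer $t$ with probability proportional to $\omega_v$. Choose a *mark* $\xi$, equal to $+1$ if $v$ is light and uniform if $v$ is heavy. Return
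$$
(v,\ \sigma\xi\theta_v). \tag{3}
$$
The returned state has type $\sigma\xi$. Every state has probability at most $R/W$.

From $(v,b)$ in layer $t<H$, action $a$ leads to $\mu_{t+1}^\sigma$, where
$$
\sigma=b\theta_v\ \text{ if }a=k_v,\qquad \sigma=-1\ \text{ otherwise.}
$$
From $(v,b)$ in layer $H$, every action leads to $(v',b)$ with $v'$ uniform in layer $H$. The reward is one at states of layer $H$ with $b=+1$, and zero elsewhere.

There are $K$ *entrances*. A call at entrance $i$ returns a draw from $\mu_1^{\sigma_i}$. Under hypothesis $0$, all $\sigma_i$ equal $-1$. Under hypothesis $i$, only $\sigma_i$ equals $+1$.

Consider an adaptive procedure that makes calls at entrances and lock states. Let $\mathsf P_0,\mathsf P_1,\ldots,\mathsf P_K$ be the laws of its transcript, averaged over the hidden variables. The transcript includes the random seed. Calls with a known law, such as those from layer $H$, are simulated from the seed.

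**Lemma 1 (Search bound).** *There is a universal $c_0>0$ with the following property. Let $K,N\ge H$, and suppose*
$$
\lambda:=\frac{2N}W\le\frac1R,\qquad I:=\frac{HW\lambda^2}{wR}\le c_0K.
$$
*Then every procedure making at most $N$ calls satisfies $\frac1K\sum_{i=1}^K\mathrm{TV}(\mathsf P_0,\mathsf P_i)\le\frac12$.*

*Proof.* **Step 1: Tapes.** Give each pair $v$ an independent Poisson process of rate $\omega_v$ on $[0,\lambda]$, and give each arrival a mark as above. The *tape* of a layer lists its arrivals in time order. A draw from $\mu_t^\sigma$ reads the next pair and mark on tape $t$ and returns (3). Halt the procedure if a tape runs out.

Given the weights, each tape has a Poisson length of mean at least $2N$. Halting therefore changes each transcript law by at most $He^{-N/4}$ in total variation. We work with the halted procedure from now on.

Integrate out the heavy/light variables. The mark strings of different pairs are independent. A string $\xi$ of length $d$ has probability
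$$
\mathsf p(\xi)=l_d\,\mathbf 1\{\text{all marks are }+1\}+2^{-d}h_d,
$$
where
$$
l_d=\Big(1-\frac wR\Big)e^{-\lambda}\frac{\lambda^d}{d!},\qquad h_d=\frac wR\,e^{-R\lambda}\frac{(R\lambda)^d}{d!}.
$$
Given the lengths, the arrival times are independent of the marks. Since $R\lambda\le1$,
$$
z_d:=l_d/h_d\le \frac{e}{wR}\qquad(d\ge2). \tag{4}
$$

The call that reads the first arrival of $v$ is the *link* of $v$. A call is *live* if it is made at an entrance, or if its action equals the key of its source pair. Let $G_i$ be the set of pairs reachable from entrance $i$ by live links at the end of the run. Each pair has at most one link, so the sets $G_i$ are disjoint. Entrance $i$ is *solved* if $G_i$ meets layer $H$.

Unless stated otherwise, probabilities below refer to the run under hypothesis $0$.

**Step 2: Few entrances are solved.** Define an *ideal* experiment by replacing every mark except the first of each pair by a fair sign. For $d\ge1$, its string probabilities are
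$$
\mathsf p'(\xi)=2^{1-d}l_d\mathbf 1\{\xi_1=1\}+2^{-d}h_d.
$$
The two laws agree on lengths $d\le1$. On strings of length $d\ge2$, we have $\sum_\xi(\mathsf p-\mathsf p')^2\le l_d^2$ and $\mathsf p'\ge2^{-d}h_d$. Bound the relative entropy of each pair by its $\chi^2$ divergence and use (4):
$$
\mathrm{KL}(\text{real}\,\|\,\text{ideal})\le HW\sum_{d\ge2}2^dl_dz_d\le CI. \tag{5}
$$

In the ideal experiment, condition on the arrival times and the first marks. We reveal keys and orientations only when they are needed, through two operations.

- To *open* a link, determine its sign $\sigma$. If its source is an entrance, this sign is known. Otherwise read the key of the source pair, and evaluate that pair if the link is live.
- To *evaluate* a pair not yet evaluated, determine its orientation. If the pair has no link, read its orientation. Otherwise open its link and solve (3) for the orientation.

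The pairs of layer $H$ are evaluated from the start. A call that is not a link is answered with a fair sign. So is a link to an unevaluated pair. A link to an evaluated pair is opened at once and answered by (3).

This generates the ideal experiment, because the following invariant holds. Given everything revealed, the unread keys and the orientations of unlinked, unevaluated pairs are independent fair signs. Indeed, a call that is not a link uses a fresh fair mark. A link to an unevaluated pair $v$ uses the free sign $\theta_v$, on which its $\sigma$ does not depend. Its answer is therefore fair and independent of the remaining free signs. Finally, opening and evaluating read free signs one at a time, in an order determined by the values already seen.

In particular, when a key is first read, the link being opened is not live with conditional probability $1/2$. Call this a *miss*. In each layer, these outcomes form a sequence of fair coins, which we extend to an infinite sequence.

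Let $D_t$ be the final number of evaluated pairs in layer $t$. For $t<H$, each of them has had its key read and is the source of an opened live link. Each miss belongs to another opened link. Distinct opened links end at distinct evaluated pairs. Hence
$$
D_{t+1}\ge D_t+\#\{\text{misses among the first }D_t\text{ coins of layer }t\}.
$$
Put $y_t=(5/4)^{t-1}K/20$. By Hoeffding's inequality, except with probability $He^{-K/160}$, the first $\lceil y_t\rceil$ coins of every layer $t<H$ contain at least $y_t/4$ misses. On that event, $D_1\ge K/20$ would imply $D_H\ge y_H>W$, which is impossible.

A linked pair that is evaluated has had its link opened. Evaluation therefore propagates backward along live links, and every solved entrance has its own evaluated pair in layer $1$. Thus the event $\mathcal E$ that at least $K/20$ entrances are solved has ideal probability at most $He^{-K/160}\le e^{-K/200}$.

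Data processing and (5) give
$$
\Pr(\mathcal E)\le\frac{CI+\log2}{K/200}\le\frac1{20}
$$
in the real experiment, for small $c_0$ and large $S$. Consequently,
$$
\frac1K\sum_i\Pr(i\text{ is solved})\le\frac1{10}. \tag{6}
$$

**Step 3: Changing one entrance.** Return to the real experiment. A *configuration* consists of the seed, keys, orientations, arrival times and marks. Its law does not depend on the hypothesis. For a call in the run under hypothesis $0$, consider two conditions:

- (a) the call is live, and its source is entrance $i$ or a pair in $G_i$;
- (b) the call ends at a pair in $G_i$.

The call *crosses* $G_i$ if exactly one condition holds. A link never crosses $G_i$. Every call crosses at most two of the sets $G_i$.

If $i$ is unsolved, change the configuration by flipping the orientations in $G_i$ and the marks read by the calls that cross $G_i$. No orientation in layer $H$ is changed. Now run the procedure on the new configuration under hypothesis $i$.

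In each call, $\sigma$ flips exactly when (a) holds, and $\theta_v$ flips exactly when (b) holds. The product $\sigma\xi\theta_v$ is therefore unchanged. By induction on the calls, the transcript is the same as before. The change of configuration is injective, because the transcript and the keys determine all the flips.

The change multiplies the density of the configuration by $e^{\Gamma_i}$, where
$$
\Gamma_i=\sum_v\log\frac{\mathsf p(\xi_v^{(i)})}{\mathsf p(\xi_v)}.
$$
Here $\xi_v^{(i)}$ is the string $\xi_v$ with its crossing marks flipped. We use this definition also when $i$ is solved. For any transcript event $\mathcal F$,
$$
\mathsf P_i(\mathcal F)\ge\mathbb E\big[\mathbf 1_{\mathcal F}\,\mathbf 1\{i\text{ unsolved}\}\,e^{\Gamma_i}\big].
$$
Since $e^x\ge1-|x|$, it follows that
$$
\mathrm{TV}(\mathsf P_0,\mathsf P_i)\le\Pr(i\text{ is solved})+\mathbb E|\Gamma_i|. \tag{7}
$$

**Step 4: The density ratios are close to one.** We prove
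$$
\sum_i\mathbb E|\Gamma_i|\le C\big(I+\sqrt{KI}\big). \tag{8}
$$
Pairs with at most one arrival contribute nothing to $\Gamma_i$. A pair with $d\ge2$ arrivals contributes at most $\tau_d:=\log(1+2^dz_d)$ in absolute value, and does so for at most $2d$ indices $i$.

*Three or more arrivals.* By (4), $\tau_d(l_d+h_d)\le2^dl_d(1+z_d)\le C2^dl_d/w$. These pairs therefore contribute at most
$$
HW\sum_{d\ge3}2d\,\tau_d(l_d+h_d)\le\frac{CHW\lambda^3}{w}\le CI
$$
to the left side of (8). The last inequality uses $\lambda\le1/R$.

*Exactly two arrivals.* Let $\mathcal V$ be the set of pairs with exactly two arrivals and first mark $+1$. The other pairs with two arrivals contribute nothing. The contribution of $\mathcal V$ to $\Gamma_i$ is
$$
-\tau_2\sum_{v\in\mathcal V}\chi_{v,i}\,\xi_{v,2},
$$
where $\chi_{v,i}$ indicates that the second arrival of $v$ is read by a call that crosses $G_i$.

This indicator depends on the future, since a pair called directly may receive its link later. Let $\tilde\chi_{v,i}$ be the same indicator computed from the links present at the time of the call. We first bound the cost of replacing $\chi$ by $\tilde\chi$.

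From either endpoint of the call, follow live links backward. One arrives at an entrance, at a link that is not live, or at an unlinked pair. In the first two cases, the membership of that endpoint in the sets $G_i$ is final. In the third case, it can change only if that unlinked pair has a later arrival.

Condition on the seed, keys and orientations, and on each tape up to its last read arrival. The posterior remains a product over pairs. An unlinked pair has had no arrival so far, which can only lower its probability of being heavy. Its probability of a later arrival is thus at most $\lambda\,\mathbb E\omega_v\le2\lambda$.

So each call that reads a second arrival has conditional probability at most $4\lambda$ of having $\chi\ne\tilde\chi$, and then at most four indices $i$ are affected. The expected number of such calls is at most $HW\lambda^2\mathbb E\omega_v^2\le HW\lambda^2(1+wR)$. Since $\tau_2\le4e/(wR)$, the total cost of the replacement is at most
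$$
16\lambda\tau_2\cdot HW\lambda^2(1+wR)\le\frac{CHW\lambda^3}w\le CI.
$$

Now condition on the whole configuration except the second marks of the pairs in $\mathcal V$. These marks are independent, with mean $\tanh(\tau_2/2)\in[0,\tau_2]$. Each $\tilde\chi_{v,i}$ is determined before $\xi_{v,2}$ is read. Split $\sum_{v\in\mathcal V}\tilde\chi_{v,i}\xi_{v,2}$ into a martingale and its drift. Since $\sum_i\tilde\chi_{v,i}\le2$, the Cauchy–Schwarz inequality gives
$$
\sum_i\mathbb E\Big|\tau_2\sum_{v\in\mathcal V}\tilde\chi_{v,i}\xi_{v,2}\Big|
\le\sqrt{2K\tau_2^2\,\mathbb E|\mathcal V|}+2\tau_2^2\,\mathbb E|\mathcal V|.
$$
Finally, $\log^2(1+y)\le y^2/(1+y)$ and (4) give
$$
\tau_2^2\,\mathbb E|\mathcal V|\le HW\,h_2(1+z_2)\,\frac{16z_2^2}{1+4z_2}\le16HW\,l_2z_2\le CI.
$$
This proves (8).

Combine (6), (7) and (8), and undo the halting. The average total variation is at most
$$
\frac1{10}+C(c_0+\sqrt{c_0})+2He^{-N/4},
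$$
which is at most $1/2$ for small $c_0$ and large $S$. ∎

#### A.1.2 Proof of Proposition 1

For a budget $N$ with $H\le N\le W/2$, choose
$$
R=\frac W{\max\{B,2N\}}.
$$
Since $B\le W$, we have $R\ge1$. The lock is $B$-diffuse, $R\lambda\le1$, and $I\le CH^4N/F(N)$. By Lemma 1, a procedure with $N$ calls whose average total variation exceeds $1/2$, for some $K\ge H$, must satisfy
$$
N\ge cKF(N)/H^4. \tag{9}
$$

**Query states.** We add query states with zero reward. Action $+1$ leads toward one or more entrances, and the process then reaches layer $H$ after a fixed total of $t_0\le2H$ transitions. Action $-1$ leads directly to a uniform pair of layer $H$, with $b=+1$ with probability $\gamma^{t_0-1}/2$.

Put $U=\gamma^{t_0}\beta$. Since $\beta\ge4H$, we have $U\ge\beta/2$. At a query state $s$, $Q^\star(s,-1)=U/2$.

The sum over layers of the probability of drawing a heavy pair has expectation at most $Hw=1/400$. By Markov's inequality, it is at most $1/4$ with probability at least $0.99$. Work on this event.

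The pairs drawn in the lock do not depend on the actions. If no heavy pair is drawn, a negative entrance leads only to negative types. A positive entrance then leads only to positive types, provided the keys are followed. Thus
$$
Q^\star(s,+1)\le U/4\quad\text{if all entrances reachable from $s$ are negative,}
$$
and $Q^\star(s,+1)\ge3U/4$ otherwise.

The two cases have optimal values that differ by at least $\beta/8>2\varepsilon$. They also have opposite optimal actions, and the wrong action loses at least $\beta/8$. A BVE or BPE answer at $s$ therefore distinguishes them, with error probability at most $1/6+0.01$ under each. Hence, whenever entrance $i$ is reachable from a state that the procedure queries,
$$
\mathrm{TV}(\mathsf P_0,\mathsf P_i)\ge1-2(1/6+0.01)>\tfrac12. \tag{10}
$$

The lock uses at most $S/2$ states. In both constructions below, unused states have zero reward and move to a uniform state of layer $H$.

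**The total budget.** Let $N=\max\{n+m,H\}$. If $N>W/2$, the first bound follows from $N_\star\le S$.

Otherwise, let $K$ be the largest power of two not exceeding $S/(16B)$. Then $K\ge(\log^2S)/32\ge H$. Take a complete binary tree with $K$ leaves and replace each node by $\lceil B\rceil$ copies, all with zero reward. This uses at most $S/4$ states.

At an internal node, the action chooses a child, and the next state is a uniform copy of that child. At every copy of leaf $i$, every action is entrance $i$. Add one query state whose action $+1$ leads to a uniform copy of the root. The MDP is $B$-diffuse, and $t_0=1+\log_2K+H\le2H$.

Run the offline phase and this one query. Every entrance is reachable, so (10) and (9) give
$$
N^2\max\{B,N\}\ge\frac{cS^3}{BH^4}.
$$
Hence $N\ge cN_\star/H^2$. Since $N_\star\ge\sqrt S$, this exceeds $H$, so $N=n+m$. The first bound follows.

**The query budget.** Let
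$$
K=H\Big\lceil\frac{n+m}m\Big\rceil,\qquad N=3H(n+m)\ge n+Km.
$$
If $N>W/2$, then $F(n+m)\le CH^4$, and the second bound follows from $m\ge1$.

Otherwise $K\le N\le S/4$. Add $K$ query states, and let action $+1$ at the $i$-th be entrance $i$. Here $t_0=H$. Run the offline phase once and answer all $K$ queries. This makes at most $N$ calls, and (10) holds for every $i$. Since $F(N)\ge F(n+m)/(3H)^2$, inequality (9) gives
$$
3H(n+m)\ge c\,\frac{H(n+m)}m\cdot\frac{F(n+m)}{H^6}.
$$
This is the second bound. ∎

### A.2 Upper bounds

Fix an integer $N\in[N_\star,S]$, and recall that $\kappa=\lceil S/B\rceil$. Set
$$
g=S/N,\qquad \ell=\lceil\log(200S)\rceil,\qquad \Lambda=\min\{\kappa,8\ell g\}.
$$
The parameters of value iteration are
$$
\varepsilon'=\frac\varepsilon{2\beta},\qquad
\eta=\frac{\varepsilon'}{280J\beta},\qquad
\bar h=\Big\lceil\beta\log\frac{40\beta}{\varepsilon'}\Big\rceil,\qquad
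D=\max\Big\{2,\Big(\frac{2\kappa\beta}\eta\Big)^{1/J}\Big\}.
$$
The sample sizes are given by
$$
q=\Big\lceil\frac{192A\ell\beta^2D}{\eta^2}\Big\rceil,\qquad
m_0=\Big\lceil\frac{\beta^2}{\eta^2}\log(4AD^J)\Big\rceil,
$$
$$
m_1=\lceil9qg\Lambda\rceil,\qquad
m_2=\lceil\max\{q\Lambda,N/\kappa\}\rceil.
$$

#### A.2.1 The regression step

**Lemma 2 (Flattening).** *With probability at least $0.99$, the following inequalities hold at every state, for all $(s,a)$:*
$$
1/S\le\nu\le6\ell\rho,\qquad P_{s,a}\le\kappa\nu,\qquad \bar p\le\Lambda\nu. \tag{11}
$$

*Proof.* By definition $\nu\ge1/S$. Every row, and hence $\bar p$, is therefore at most $\kappa\nu$.

For a fixed $x$, each of the inequalities
$$
N\bar p(x)\le8\ell(1+N_x),\qquad N_x\le2N\bar p(x)+2\ell
$$
fails with probability at most $e^{-\ell}$. The first is trivial if $N\bar p(x)\le8\ell$, and otherwise follows from the Chernoff bound for $N_x<N\bar p(x)/2$. The second follows from Bernstein's inequality. The union bound over $x$ costs $2Se^{-\ell}\le0.01$.

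The first inequality gives $\bar p\le8\ell g\nu$. The second, with $N\le S$, gives $\nu\le3\ell u+2\bar p\le6\ell\rho$. ∎

In the next two lemmas, we condition on a measure $\nu$ satisfying (11).

**Lemma 3 (Relative prediction error).** *Fix $v:\mathcal S\to\mathbb R$ and let $f=\mathrm{Regress}(v)$. Let $p$ be a fresh random row, and let $\hat p$ be a fresh empirical law of $m_1$ samples from $p$. Then*
$$
\mathbb E(\hat pf-pv)^2\le\frac{48\ell}q\,\|v\|_\rho^2.
$$

*Proof.* Put $\alpha=6\ell\|v\|_\rho^2$. By (11) and $\bar p\le2\rho$, both $\|v\|_\nu^2$ and $\|v\|_{\bar p}^2$ are at most $\alpha$. Let $\zeta=1/(q\kappa)$, so that $\zeta M=q$ and $\zeta^2\kappa M=1$.

Write $f_k=\phi_k+\psi_k$, where
$$
\phi_k=\zeta\sum_{i<k}d_i\frac{p_i}\nu,\qquad
\psi_k=\zeta\sum_{i<k}d_i\frac{\tilde p_i-p_i}\nu.
$$
Let $e_k=p_k(v-f_k)$. This is the conditional mean of $d_k$ given the earlier steps and $p_k$. Define the finite quantities
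$$
X=\frac1M\sum_{k<M}\mathbb Ee_k^2,\qquad
Y=\frac1M\sum_{k<M}\mathbb Ed_k^2,\qquad
Z=\max_{k<M}\mathbb E\|f_k\|_\nu^2.
$$

*The sampling noise.* The empirical law $\tilde p_i$ is independent of $d_i$ given the earlier steps and $p_i$. Hence $(\psi_k)$ is a martingale. Since $\sum_xp_i(x)/\nu(x)\le S$,
$$
\mathbb E\|\psi_k\|_\nu^2\le\zeta^2MY\,\frac S{m_2}=\frac{SY}{\kappa m_2}\le gY. \tag{12}
$$
For a fixed row $p$, the conditional variance of $(\tilde p_i-p_i)(p/\nu)$ is at most $p_i(p^2/\nu^2)/m_2$. When $p$ is a random row, the mean of $p(x)^2/\nu(x)^2$ is at most $\kappa\bar p(x)/\nu(x)\le\kappa\Lambda$. As $p_k$ is independent of the earlier steps,
$$
\mathbb E(p_k\psi_k)^2\le\zeta^2MY\,\frac{\kappa\Lambda}{m_2}\le\frac Yq. \tag{13}
$$

*The potential.* We have $\|p_k/\nu\|_\nu^2\le\kappa$ and $p_k(v-\phi_k)=e_k+p_k\psi_k$. Expanding the square gives
$$
\mathbb E\|v-\phi_{k+1}\|_\nu^2\le\mathbb E\|v-\phi_k\|_\nu^2-2\zeta\,\mathbb E\big[e_k(e_k+p_k\psi_k)\big]+\zeta^2\kappa\,\mathbb Ed_k^2.
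$$
Apply $2a(a+b)\ge a^2-b^2$, sum over the steps, and use (13). For every $k\le M$,
$$
\mathbb E\|v-\phi_k\|_\nu^2+\zeta\sum_{i<k}\mathbb Ee_i^2\le\alpha+2Y. \tag{14}
$$
In particular, $X\le(\alpha+2Y)/q$. Since $f_k=v-(v-\phi_k)+\psi_k$, inequalities (12) and (14) also give
$$
Z\le3\big(\alpha+(\alpha+2Y)+gY\big)\le9g(\alpha+Y).
$$

*Closing the inequalities.* The conditional variance of $\hat p_kf_k$ has mean at most
$$
\frac{\mathbb E\|f_k\|_{\bar p}^2}{m_1}\le\frac{\Lambda Z}{m_1}\le\frac{\alpha+Y}q.
$$
The conditional variance of $v(x_k)$ has mean at most $\alpha$. Therefore
$$
Y\le X+\alpha+\frac{\alpha+Y}q\le\alpha+\frac{2\alpha+3Y}q.
$$
Since $q\ge8$, this implies $Y\le2\alpha$. The returned table is a uniformly chosen iterate, so
$$
\mathbb E(\hat pf-pv)^2\le X+\frac{\alpha+Y}q\le\frac{8\alpha}q.\qquad∎
$$

#### A.2.2 From average error to error at every state

For the analysis, suppose that all the empirical laws in step 2 of Algorithm 2 are drawn in advance. Then each $V_{h,j}$ is a function from $\mathcal S$ to $[0,\beta]$, determined by the samples of iterations before $h$. Drawing these laws on demand gives the same distribution for the offline phase followed by any one query.

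Define $E_{0,j}=\emptyset$ and
$$
E_{h+1,j}=\{s:\ |Y_{h+1,j}(s)-TV_h(s)|>2\eta\}.
$$
Step 3 always ensures $|V_{h+1,j}-Y_{h+1,j}|\le4j\eta$. Hence
$$
|V_{h+1,j}(s)-TV_h(s)|\le(4j+2)\eta\qquad\text{for }s\notin E_{h+1,j}. \tag{15}
$$

**Lemma 4 (The inaccurate sets shrink).** *For all $h\le\bar h$ and $1\le j\le J$, we have $\mathbb E\rho(E_{h,j})\le D^{-j}$.*

*Proof.* Let $h\ge1$ and $1\le i<J$. If $s\notin E_{h,i}\cup E_{h,i+1}$, then (15) gives $|Y_{h,i+1}(s)-V_{h,i}(s)|\le4(i+1)\eta$. Step 3 then sets $V_{h,i+1}(s)=V_{h,i}(s)$. Consequently, for $j\ge2$, the function $V_h-V_{h,j-1}$ vanishes outside $\bigcup_{i\ge j-1}E_{h,i}$. This also holds for $h=0$.

We use induction on $h$. The claim is trivial for $h=0$. Assume it at $h$, fix $j$, and put $v=V_h-V_{h,j-1}$. Since $|v|\le\beta$ and $D\ge2$,
$$
\mathbb E\|v\|_\rho^2\le2\beta^2D^{1-j}.
$$
For $j=1$, this follows from $|v|\le\beta$ alone.

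Clipping does not increase the distance to $TV_h\in[0,\beta]$. By (2), a state $s$ can belong to $E_{h+1,j}$ only if, for some action $a$,
$$
|(\check P_{s,a}-P_{s,a})V_{h,j-1}|>\eta
\qquad\text{or}\qquad
|\hat P_{s,a}f_{h,j}-P_{s,a}v|>\eta.
$$
By Hoeffding's inequality, the first event occurs for some action with probability at most $2Ae^{-2m_0\eta^2/\beta^2}\le D^{-J}/2$.

For the second event, condition on the iterations before $h$, which fixes $v$. The laws $\hat P_{s,a}$ are independent of $f_{h,j}$. By Lemma 3 and Markov's inequality, the states at which it occurs for some action have expected $\rho$-mass at most
$$
\frac A{\eta^2}\cdot\frac{48\ell}q\cdot2\beta^2D^{1-j}\le\frac{D^{-j}}2.
$$
Adding the two bounds completes the induction. ∎

#### A.2.3 Proof of Theorem 1

Take $N=\min\{n+m,S\}$. Then $N\ge N_\star$. Also $F(N)\le m$, since $F(S)=1$.

**Accuracy of one copy.** Condition on (11), and define
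$$
\Delta_h=\max_{s,a}P_{s,a}|V_h-V^\star|.
$$
At every state, $|TV_h-V^\star|\le\gamma\Delta_h$. Diffuseness gives $P_{s,a}\le\kappa u\le2\kappa\rho$. Together with (15), these yield
$$
\Delta_{h+1}\le\gamma\Delta_h+(4J+2)\eta+2\kappa\beta\,\rho(E_{h+1,J}).
$$
By Lemma 4 and the choice of $D$, the last term has expectation at most $\eta$. Hence
$$
\mathbb E\Delta_{\bar h}\le\gamma^{\bar h}\beta+7J\beta\eta\le\varepsilon'/20.
$$
So $\Delta_{\bar h}\le\varepsilon'/2$ with probability at least $0.9$.

For a fixed pair $(s,a)$, the final average of $m_0$ values is within $\eta\le\varepsilon'/2$ of $P_{s,a}V_{\bar h}$, except with probability $2(4AD^J)^{-2}\le1/32$.

A draw from $\rho$ uses one call on average, and the offline phase makes at most $N+\bar hJM$ such draws. To obtain a deterministic budget, abandon the copy if they use more than $100(N+\bar hJM)$ calls. An abandoned copy answers zero. This happens with probability at most $0.01$.

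Adding the failure probability of Lemma 2, one copy satisfies
$$
\Pr\big(|\widehat Q(s,a)-Q^\star(s,a)|>\varepsilon'\big)\le0.1+\tfrac1{32}+0.02<\tfrac14.
$$

**The PAC objectives.** The median of $O(\log(2SA/\delta))$ independent copies fails at a given pair with probability at most $\delta/(SA)$. By a union bound, with probability at least $1-\delta$, the estimates produced by the queries at all states are $\varepsilon'$-accurate. This uses only the marginal law of each query.

On this event BVE holds at every state. Moreover, $Q^\star(s,\widehat\Pi(s))\ge V^\star(s)-2\varepsilon'$ for every $s$. Hence $\|V^\star-V^{\widehat\Pi}\|_\infty\le2\beta\varepsilon'=\varepsilon$, which is BPE.

**Sample count.** Let $c_j$ be the largest number of calls needed to evaluate $V_{h,j}$ at one state, over all $h$. This evaluation uses $V_{h,j-1}$ at the same state, $V_{h-1,j-1}$ at $Am_0$ successors, and $Am_1$ further samples. The table $f_{h-1,j}$ is stored and costs no calls. Thus $c_0=0$ and
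$$
c_j\le c_{j-1}+Am_0(1+c_{j-1})+Am_1.
$$
It follows that $c_J+m_1\le(3Am_0)^Jm_1$.

The definitions give $m_1\le Cq\ell F(N)$, and (1) gives $\kappa F(N)\le2N$. One regression has $M=q^2\kappa$ steps. Apart from drawing its row, a step uses at most $1+m_1+m_2+2c_J$ calls. Since $m_2\le m_1+N/\kappa+1$, one copy uses at most
$$
C\bar hJq^3\ell\,(3Am_0)^J\,N\quad\text{calls offline,}
$$
$$
Cq\ell\,(3Am_0)^{J+1}F(N)\quad\text{calls per query.}
$$
The quantities $\bar h$, $J$, $\ell$, $m_0$ and the number of copies are at most $L_0^C$. Also $q\le(S/B)^{1/J}L_0^C$. The total complexity is therefore $(LN,LF(N))$, with $L=(S/B)^{3/J}L_0^{CJ}$.

If $n\ge m$, then $N\le2n$, and this complexity is at most $(2Ln,Lm)$. If $n<m$, run the offline phase afresh inside each query. Then $N\le2m$, and the complexity is at most $(0,3Lm)$. Increasing $C$ absorbs the constants. ∎
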